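\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Exact Minimax Regret of Decentralized\\ Convex Optimization on Every Network}
\author{Claude}
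\date{Autonomous unpublished manuscript}
\maketitle

Guarantees for decentralized gradient methods, adaptive ones included, are usually expressed through the spectral gap of a mixing matrix. They do not say how well the best method can do on a given network. We answer this question exactly in the high-dimensional limit. A single variational formula gives the minimax value on every known network, directed or time-varying, for offline optimization and for static and dynamic regret. It covers Lipschitz, smooth and strongly convex losses. A deterministic method that exchanges only subgradients approaches this value, and no protocol improves on it, even with unlimited local computation and messages of subexponential length. For Euclidean problems with a fixed comparator, the formula is a semidefinite program of polynomial size. We use the formula to identify the graph parameter that governs vertex-transitive networks. It differs by unbounded factors from the parameters given by the best spectral gap, the diameter, and the distance between large groups of agents. For sparse gradients, the offline error on every graph is governed by pairwise distances instead.
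\\
\\
Distributed optimization. Online learning. Minimax regret. Communication complexity.

\section{Introduction}

In online convex optimization, decisions are made before the losses that score them are known. Their total loss is compared with that of a fixed or slowly moving point \cite{zinkevich}. In the decentralized version, each loss is split among $n$ agents, and information moves along one edge of a graph per round \cite{nedic,duchi}. The offline version asks the same agents to minimize the average of $n$ fixed functions.

Most analyses describe the graph by the spectral gap $1-\sigma_2(W)$ of a mixing matrix $W$. This holds for dual averaging \cite{duchi}, for dynamic mirror descent \cite{shahrampour}, and for the adaptive method \textsc{Dadam} of Nazari, Tarzanagh and Michailidis \cite{dadam}, which is the starting point of this work. See \cite{chen} for later work on the convergence of such adaptive methods. Accelerated gossip gives each agent static regret $O((1-\sigma_2(W))^{-1/4}\sqrt{T\log n})$ in $T$ rounds, which is nearly optimal on a cycle \cite{wan}. For fixed Lipschitz losses, primal-dual methods have error $O(1/T)$ \cite{lan}, with network factor $(1-\sigma_2(W))^{-1/2}$ after acceleration \cite{scaman18}.

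The matching lower bounds \cite{scaman17,scaman18,wan} are proved on specially chosen graphs, and they rest on the distance between groups of agents. For fixed losses they also confine the iterates to the span of previously computed vectors. This restriction remains common \cite{kluger}; Arjevani and Shamir \cite{arjevani} asked what happens without it. The bounds of \cite{tsitsiklis,alistarh} apply to all protocols, but they count bits and do not constrain the number of rounds once whole vectors can be sent.

Much more is known for a single machine. Minimax regret has an exact dual description \cite{abernethy}. Exactly optimal first-order methods have been derived from semidefinite programs \cite{drori14,drori20,drori22}. Such programs have also been used to evaluate given decentralized methods \cite{colla}.

This paper gives an exact theory for networks, in which the minimum is taken over all protocols. Its contributions are as follows.
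\begin{itemize}
\item[-] Theorem~\ref{thm:main} determines the high-dimensional minimax regret on every network and for every horizon. The value is a measure of how much Bayesian agents on that network can disagree. Under the coordinate-wise bounds used to analyze \textsc{Dadam}, it is approached by applying the same scalar rules to every coordinate.
\item[-] Theorem~\ref{thm:sdp} shows that the Euclidean value is an explicit semidefinite program and that linear rules approach it. Theorem~\ref{thm:smooth} extends both results to smooth and strongly convex losses.
\item[-] Theorem~\ref{thm:tau} evaluates the formula on all vertex-transitive graphs, in terms of an \emph{averaging radius} $\tau$. Once $T$ is large enough, the offline error is $\Theta(\tau/T)$ and the dynamic regret is $\Theta(\sqrt{\tau T(1+D)})$, where $D$ bounds the movement of the comparator. Proposition~\ref{prop:ex} separates $\tau$ from the classical graph parameters.
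\item[-] Theorem~\ref{thm:sparse} evaluates the offline value for sparse gradients on every connected graph. It shows that the relevant graph parameter depends on the geometry of the gradients.
\end{itemize}

Several of our tools have precedents. Passing to a Bayesian problem by minimax duality, and following the posterior of the comparator, are established techniques in online learning \cite{abernethy,bubeck}. Turning orthogonality constraints into the coefficients of a method is due to Drori and Taylor \cite{drori20}. Our lower bound is a round elimination argument in the tradition of \cite{nisan}. It hides the true instance among private decoys, as in \cite{alon}. The new point is that trees of decoys turn \emph{any} Bayesian information structure on the network into convex losses without losing any of its value.

Section~\ref{sec:prob} sets up the problem and the algorithm, and Section~\ref{sec:conv} states the main results. Section~\ref{sec:ext} treats losses with curvature, Section~\ref{sec:examples} gives two families of examples, and Section~\ref{sec:concl} concludes. All proofs are in the Supplementary Material.

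\subsection{Mathematical Preliminaries and Notations}

A vector $x\in(\R^p)^m$ consists of $m$ blocks $x^1,\dots,x^m\in\R^p$. We use the inner product $\ip{x}{y}=\frac1m\sum_l\ip{x^l}{y^l}$. The norm $\|\cdot\|$, subgradients and conjugates $f^*$ all refer to it. For $\Y\subset\R^p$, let $\|x\|_\Y=\max_{y\in\Y^m}\ip{x}{y}$. The norm of a matrix is its spectral norm, and $\Pi=\frac1n\one\one^\top$ is the averaging matrix. Graph distance is denoted by $\dist$. The symbols $\E_i$ and $\E_{ij}$ denote uniform averages over agents and over ordered pairs of agents. We write $a\asymp b$ if each side is at most a universal constant times the other. All maps are assumed measurable.

\section{Problem Formulation and Algorithm}\label{sec:prob}

The agents form the set $\mathcal V=\{1,\dots,n\}$, and time runs through $t=0,\dots,T$. Between times $t-1$ and $t$, agent $i$ can talk to agent $j$ if $(i,j)\in\mathcal E_t$. The directed edge sets $\mathcal E_t$ are known in advance and are otherwise arbitrary. A pair $v=(i,t)$ is called an \emph{event}, and $\N$ is the set of events. The causal order $\preceq$ on $\N$ is generated by the relations $(i,t-1)\preceq(j,t)$ for $j=i$ or $(i,j)\in\mathcal E_t$.

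The losses $f_k$ are indexed by a finite set $\mathcal K$. Loss $f_k$ is disclosed in full to agent $i_k$ at time $t_k$. It is therefore available at the events $C_k=\{(i_k,t):t_k\le t\le T\}$.

\begin{assum}\label{as:geo}
The decision set $\X\subseteq\R^p$ is either compact and convex or equal to $\R^p$. The comparator set $\U\subset(\R^p)^{\mathcal K}$ is compact. The gradient set $\Y\subset\R^p$ is the unit ball of a norm.
\end{assum}

\begin{assum}\label{as:loss}
Each $f_k:(\R^p)^m\to\R$ is convex, and all its subgradients lie in $\Y^m$.
\end{assum}

\begin{defn}[Protocol]
At each event $v$, the agent chooses a decision $x_v\in\X^m$ and a message of $b$ bits for its out-neighbors. Both may be arbitrary functions of the losses disclosed to it so far, the messages it has received, and shared randomness.
\end{defn}

Fix weights $w_{ko}\ge0$ for $k\in\mathcal K$ and $o\in\N$. The regret and its minimax value are
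\begin{equation}\label{eq:reg}
\Reg=\max_{u\in\U^m}\sum_{k,o}w_{ko}\big[f_k(x_o)-f_k(u_k)\big],\qquad
R(m,b)=\inf_{\text{protocols}}\ \sup_{(f_k)}\ \E[\Reg].
\end{equation}
We call everything except $m$, $b$ and the losses the \emph{base data}. Two choices are of main interest.
\begin{itemize}
\item[-] \emph{Offline problem.} Agent $i$ receives $f_i$ at time $0$, and all losses share one comparator $u$. We take $w_{i,(j,T)}=n^{-2}$ and all other weights zero. With $F=\E_if_i$, the regret is $\E_jF(x_{(j,T)})-\min_uF(u)$.
\item[-] \emph{Online problem.} Agent $i$ receives $f_{i,t}$ at each time $t\ge1$, and the losses of time $t$ share a comparator $u_t$. We take $w_{(i,t),(j,t-1)}=n^{-2}$ and all other weights zero. With $f_t=\E_if_{i,t}$, the regret is $\max_u\sum_t[\E_jf_t(x_{(j,t-1)})-f_t(u_t)]$. This is the network-averaged dynamic regret of \cite{shahrampour}, maximized over the allowed comparator sequences.
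\end{itemize}
Other weights give the regret of a single agent, and other disclosure times model delayed feedback. The geometry of \cite{dadam}, with bounds on each coordinate of the decisions, the gradients and the path length, is the case $p=1$. There \eqref{eq:reg} is the regret per coordinate.

Algorithm~\ref{alg} is the method that will turn out to be optimal. It is specified by continuous rules $\mathsf a_{kv}$ and $\mathsf x_v$. These map one block of each subgradient computed at an event $v'\preceq v$ to one block of a query point and of a decision, respectively. The same rules are applied to all $m$ blocks. The implicit step in Line~3 generalizes a proximal step, and we show that it always has a solution.

\begin{algorithm}[t]
\caption{Blockwise implicit subgradient method.}\label{alg}
\SetKwInOut{Input}{input}
\Input{rules $\mathsf a_{kv}$ and $\mathsf x_v$, and a finite net of $\Y$}
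\For{each event $v=(i,t)$, in order of time}{
collect the rounded subgradients $\tilde g_{\prec v}$ of all events $v'\prec v$\;
find $g_v=(g_{kv})_{k:\,v\in C_k}$ with $g_{kv}\in\partial f_k\big(\mathsf a_{kv}(\tilde g_{\prec v},g_v)\big)$ for all such $k$\;
round each block of $g_v$ to the net, giving $\tilde g_v$\;
decide $x_v=\mathsf x_v(\tilde g_{\preceq v})$ and send $\tilde g_{\preceq v}$ to the out-neighbors\;
}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

\subsection{General Case}

\begin{defn}[Value]\label{def:value}
A \emph{prior} consists of jointly distributed random vectors $U=(U_k)\in\U$ and $Y_{ko}\in\Y$, and a finite-dimensional signal $S_v$ for each event $v$. Let $\F_v=\sigma(S_{v'}:v'\preceq v)$, and let $\F_\infty$ be the full $\sigma$-field. The value of the prior is
\begin{equation}\label{eq:value}
\sum_o\inf_{X_o}\E\Big\langle X_o,\sum_kw_{ko}Y_{ko}\Big\rangle
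-\sum_{k,o}w_{ko}\max_{v\in C_k\cup\{\infty\}}\E\big\langle\E[U_k\mid\F_v],Y_{ko}\big\rangle,
\end{equation}
where $X_o$ ranges over bounded $\F_o$-measurable random points of $\X$. We write $V$ for the supremum of \eqref{eq:value} over all priors.
\end{defn}

The number $V$ is finite and depends only on the base data. It involves neither convex functions nor protocols.

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{as:geo} and~\ref{as:loss} hold.
\begin{itemize}
\item[(a)] For every $\delta>0$ there are rules, a net and an integer $b_0$, all independent of $m$, such that Algorithm~\ref{alg} uses messages of $b_0m$ bits and has $\Reg\le V+\delta$ for all losses.
\item[(b)] There is a constant $C$, depending only on the base data, such that for all $m,b\ge1$,
\[
R(m,b)\ \ge\ V-C\sqrt{\frac{\log(2mb)}{m}}.
\]
\end{itemize}
In particular, $R(m,b_m)\to V$ as $m\to\infty$ whenever $b_m/m\to\infty$ and $(\log b_m)/m\to0$.
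\end{thm}

\begin{rem}
In the limit, Hessians, second-moment matrices and all other summaries of subexponential length are therefore worth no more than a bounded number of subgradients. Some limit on $b$ is needed, since otherwise the agents could forward arbitrarily accurate descriptions of their losses.

To interpret \eqref{eq:value}, consider the offline problem with $u\in\X$, and let $M_{i,t}=\E[U\mid\F_{(i,t)}]$. Take $X_{(j,T)}$ to be the time average of $M_{j,t}$, and bound each maximum from below by an average over time. This gives
\begin{equation}\label{eq:disagree}
V\ \le\ \frac1{T+1}\,\sup_{\text{priors}}\ \E_{ij}\,\E\,\Big\|\sum_{t=0}^T(M_{i,t}-M_{j,t})\Big\|_\Y .
\end{equation}
The supremum is the largest cumulative disagreement between Bayesian agents who pass on everything they observe.
\end{rem}

\subsection{Euclidean Case}

In the \emph{Euclidean problem}, the losses are convex and $1$-Lipschitz on $\R^d$ and the decisions are unconstrained. All losses share one comparator, which lies in the unit ball. The network, disclosure times and weights remain arbitrary. Let $R_2(d,b)$ be the minimax regret.

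Consider vectors $u$, $y_{ko}$ and $g_{kov}$, for $v\in C_k$, in a Euclidean space of any dimension. Put $g_{ko\infty}=y_{ko}$, and let $H_v$ be the span of all $g_{kov'}$ with $v'\in C_k$ and $v'\preceq v$. Define
\begin{equation}\label{eq:sdp}
\begin{aligned}
V_2=\sup\quad&-\sum_{k,o}w_{ko}\max_{v\in C_k\cup\{\infty\}}\ip{u}{g_{kov}}\\
\text{subject to}\quad&\|u\|\le1,\quad\|y_{ko}\|\le1,\quad y_{ko}-g_{kov}\perp H_v,\quad\textstyle\sum_kw_{ko}y_{ko}\perp H_o .
\end{aligned}
\end{equation}
The constraints are linear in the Gram matrix of the vectors, and the objective is concave and piecewise linear in it. So \eqref{eq:sdp} is a semidefinite program of size polynomial in $n$, $T$ and $|\mathcal K|$.

\begin{thm}\label{thm:sdp}
There is a constant $C$, independent of $d$ and $b$, such that
\[
R_2(d,b)\ge V_2-C\sqrt{\log(2db)/d}.
\]
For every $\delta>0$, Algorithm~\ref{alg} with $m=1$ achieves $\Reg\le V_2+\delta$ in every dimension, with messages of $O(d)$ bits. Its rules can be taken to be linear combinations of the subgradients, with scalar coefficients that do not depend on $d$.
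\end{thm}

\subsection{Which Property of the Network Matters?}

In this subsection the network is a fixed connected undirected graph $\G$ with $n\ge2$, and $T\ge1$. The usual mixing matrices have nonnegative entries, although signed weights can average faster \cite{xiao}. The following parameter allows signed weights and several hops.

\begin{defn}[Averaging radius]
The averaging radius $\tau(\G)$ is the least integer $r$ for which there is a real symmetric matrix $A$ with $A\one=\one$, $\|A-\Pi\|\le\frac12$, and $A_{ij}=0$ whenever $\dist(i,j)>r$.
\end{defn}

For each $r$, this is a semidefinite feasibility problem of size $n$. For every doubly stochastic $W$ supported on the edges and the diagonal,
\begin{equation}\label{eq:taubound}
1\le\tau(\G)\le\min\big\{\mathrm{diam}(\G),\ \lceil(1-\sigma_2(W))^{-1/2}\rceil\big\}.
\end{equation}
The first upper bound comes from $A=\Pi$. For the second, let $\sigma=\sigma_2(W)>0$, let $c_r$ be the Chebyshev polynomial of degree $r$, and take $A=c_r\big((W+W^\top)/2\sigma\big)/c_r(1/\sigma)$. The bound follows from $c_r(1/\sigma)\ge1+r^2(1-\sigma)$.

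\begin{thm}[Dense gradients]\label{thm:tau}
Let $p=1$ and $\X=\Y=[-1,1]$, with comparators in $[-1,1]$. In the online problem, also require $\sum_t|u_{t+1}-u_t|\le D$. Let $\tau=\tau(\G)$. On every graph, the offline and online values satisfy
\[
V_{\mathrm{off}}\le\frac{2\sqrt2\,\tau}{T+1},\qquad V_{\mathrm{on}}\le\big(1+\sqrt{2\tau}\big)\sqrt{T(1+2D)}.
\]
On every vertex-transitive graph,
\[
V_{\mathrm{off}}\asymp\min\Big\{1,\frac\tau T\Big\},\qquad V_{\mathrm{on}}\asymp\min\big\{T,\sqrt{\tau T(1+D)}\big\}.
\]
\end{thm}

By \eqref{eq:taubound}, the network-averaged dynamic regret per coordinate is $O\big((1-\sigma_2(W))^{-1/4}\sqrt{T(1+D)}\big)$. There is no further dependence on $n$ and no logarithmic factor.

Sparse gradients are the usual motivation for adaptive methods. We model them by allowing each block of $p$ coordinates one unit of $\ell_1$ mass, as happens with one-hot features.

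\begin{thm}[Sparse gradients]\label{thm:sparse}
Let $\X=[-1,1]^p$ with comparator in $\X$, let $\Y$ be the $\ell_1$ unit ball, and let $p\ge n^4$. On every connected graph,
\[
V_{\mathrm{off}}\asymp\E_{ij}\min\Big\{1,\frac{\dist(i,j)\log p}{T}\Big\}.
\]
\end{thm}

For example, take a bounded-degree expander and large $T$. The error is $O(1/T)$ for dense gradients and $\Theta(\log n\log p/T)$ for sparse ones. So no single graph parameter describes both geometries. The factor $(\log p)/T$ also appears in Sherman's method for $\ell_\infty$ regression \cite{sherman}. Here it comes from Burkholder's inequality, whose use in adaptive online learning was developed in \cite{foster}.

\section{An Extension to Smooth and Strongly Convex Losses}\label{sec:ext}

\begin{assum}\label{as:smooth}
For some $\mu\ge0$ and $\lambda>0$, each $f_k-\frac\mu2\|\cdot\|^2$ is convex and $\lambda$-smooth, with gradient in $\Y^m$.
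\end{assum}

Such losses are $\mu$-strongly convex and $(\mu+\lambda)$-smooth. The set $\Y$ may be arbitrarily large. By conjugacy, Assumption~\ref{as:smooth} holds if and only if
\begin{equation}\label{eq:moreau}
f_k(x)=\tfrac\mu2\|x\|^2+\min_z\big\{h_k(z)+\tfrac\lambda2\|x-z\|^2\big\}
\end{equation}
for some $h_k$ satisfying Assumption~\ref{as:loss}. Let $\Theta$ be the set of $\theta=(u,u',y)$ with $u\in\U$, $u'_k\in u_k+\lambda^{-1}\Y$ and $y_{ko}\in\Y$. Put
\begin{equation}\label{eq:ell}
\ell_o(x,\theta)=\sum_kw_{ko}\Big[\ip{x}{y_{ko}}+\tfrac\mu2\big(\|x\|^2-\|u_k\|^2\big)-\tfrac1{2\lambda}\|y_{ko}\|^2-\tfrac\lambda2\|u_k-u'_k\|^2\Big].
\end{equation}
A prior now consists of a random $\theta=(U,U',Y)\in\Theta$ and signals. Its value is
\begin{equation}\label{eq:value2}
\sum_o\inf_{X_o}\E\,\ell_o(X_o,\theta)-\sum_{k,o}w_{ko}\max_{v\in C_k\cup\{\infty\}}\E\big\langle\E[U'_k\mid\F_v],Y_{ko}\big\rangle.
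\end{equation}

In the Euclidean problem, $\Y$ is the unit ball, and \eqref{eq:sdp} changes in three ways.
\begin{itemize}
\item[-] Add vectors $u'_k$ with $\|u'_k-u\|\le1/\lambda$. Add vectors $x_o$, and include $x_o$ in $H_v$ whenever $o\preceq v$.
\item[-] Replace the last constraint by $\sum_kw_{ko}(y_{ko}+\mu x_o)\perp H_o$.
\item[-] Maximize $\sum_o\ell_o(x_o,\theta)-\sum_{k,o}w_{ko}\max_v\ip{u'_k}{g_{kov}}$.
\end{itemize}
The result is again a semidefinite program of polynomial size.

\begin{thm}\label{thm:smooth}
With these definitions of $V$ and $V_2$, Theorems~\ref{thm:main} and~\ref{thm:sdp} hold for the losses of Assumption~\ref{as:smooth}. Algorithm~\ref{alg} is run on the functions $h_k$.
\end{thm}

\section{Examples}\label{sec:examples}

Existing upper bounds rely on gossip or on routing, and existing lower bounds rely on distant groups of agents. In view of Theorem~\ref{thm:tau}, the next result shows that the parameters behind both can miss the true order, even on highly symmetric graphs.

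\begin{prop}\label{prop:ex}
Let $r\ge1$ be an integer and $\epsilon\in(0,1)$. There are connected vertex-transitive graphs $\G_1$ and $\G_2$ with the following properties.
\begin{itemize}
\item[(a)] $\tau(\G_1)=1$. However, $\mathrm{diam}(\G_1)>r$, and $1-\sigma_2(W)<\epsilon$ for every doubly stochastic $W$ supported on the edges of $\G_1$ and the diagonal.
\item[(b)] $\tau(\G_2)>r$. However, any two sets of at least $\epsilon n$ agents are joined by an edge of $\G_2$.
\end{itemize}
\end{prop}

Part (b) is similar in spirit to Bourgain's separation of sets of recurrence from van der Corput sets \cite{bourgain}.

\section{Conclusion}\label{sec:concl}

The high-dimensional minimax regret of decentralized convex optimization equals a Bayesian disagreement value on every network. For Euclidean problems this value is a semidefinite program. Our results concern the number of communication rounds. They assume that the network is known and place no limit on local computation. The number of vectors per message in Algorithm~\ref{alg} grows with $n$ and $T$. The exact value with one vector per message, and the nonconvex case, are not addressed here.

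\section{Supplementary Material}

We prove Theorems~\ref{thm:main}, \ref{thm:sdp} and~\ref{thm:smooth} together. Under Assumption~\ref{as:loss}, put $h_k=f_k$ and $\ell_o(x,\theta)=\sum_kw_{ko}\ip{x}{y_{ko}}$, and let $\Theta$ consist of the triples $(u,u',y)$ with $u'=u\in\U$ and $y_{ko}\in\Y$. Then \eqref{eq:value2} reduces to \eqref{eq:value}. Extend $\ell_o$ to $m$ blocks by averaging. In both settings,
\begin{equation}\label{eq:rep}
\Reg=\max_{\theta\in\Theta^m}\Big\{\sum_o\ell_o(x_o,\theta)-\sum_{k,o}w_{ko}\big[h_k^*(y_{ko})+h_k(u'_k)\big]\Big\}.
\end{equation}
Under Assumption~\ref{as:loss}, this is the identity $h_k^{**}=h_k$. Under Assumption~\ref{as:smooth}, we also use two facts about the minimum in \eqref{eq:moreau}. Its conjugate is $h_k^*+\frac1{2\lambda}\|\cdot\|^2$, and it is attained in $x+\lambda^{-1}\Y^m$.

We use the minimax theorem in the following form \cite{fan}. Suppose a real function on a product of two convex sets is convex in one variable and concave in the other. If one of the sets is compact and the function is continuous in that variable, then the infimum and supremum commute.

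Finitely many priors can be \emph{mixed}: choose one at random and include its index in every signal. Each infimum in \eqref{eq:value2}, and each expectation under a maximum, is then replaced by the corresponding average. Under Assumption~\ref{as:loss}, call a prior \emph{neutral} if $\E[\sum_kw_{ko}Y_{ko}\mid\F_o]=0$ for all $o$. The first sum in \eqref{eq:value} vanishes for a neutral prior.

\subsection{Auxiliary Lemmas}

The first lemma shows that an agent cannot exploit information about the future when it is hidden among enough decoys. Let $Z$ be a random vector. Let $Z_v$, for $v\in\N$, be functions of $Z$ such that $Z_v$ determines $Z_{v'}$ whenever $v'\preceq v$. Put $Z_{i,T+1}=Z$.

Each agent $i$ receives a complete $N$-ary labelled tree $\mathcal T_i$ of depth $T+1$. Independent uniform indices $J_{i,1},\dots,J_{i,T+1}\in\{1,\dots,N\}$, independent of $Z$, define its \emph{true path}. A tree is \emph{planted to depth $s$} if it is generated as follows. The nodes of the true path at depths $0,\dots,s$ carry the labels $Z_{i,0},\dots,Z_{i,s}$. Every other node, with parent at depth $t$ labelled $z$, draws its label independently from the law of $Z_{i,t+1}$ given $Z_{i,t}=z$. The trees $\mathcal T_i$ are planted to depth $T+1$, and they are independent given $(Z,J)$.

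\begin{lem}[Decoys]\label{lem:decoy}
Suppose the message at each event $(i,t)$ takes one of $L$ values and is a function of $\mathcal T_i$, the indices $J_{i,1},\dots,J_{i,t}$, and the messages received so far. Let $0<\eta\le\frac12$ and $N\ge\eta^{-4}(T+1)\log(2L/\eta)$. Let $\mathsf P$ be the joint law of $(Z,J)$ and the messages. Then $\mathsf P$ is within total variation distance $3|\N|\eta$ of a law $\mathsf Q$ with two properties. The law of $Z$ is unchanged, and the message at each $v$ is a function of $Z_v$ and of randomness independent of $Z$.
\end{lem}

\begin{proof}
Fix $J$ and a transcript. Let $A_{i,t}$ be the set of trees on which agent $i$, given the incoming messages of this transcript, sends the messages of this transcript up to time $t$. Let $A_{i,-1}$ be the set of all trees. For $s\ge t$, let $\pi^s_{i,t}$ be the probability that a tree planted to depth $s$ lies in $A_{i,t}$. It depends only on $Z_{i,s}$, on $J_{i,1},\dots,J_{i,s}$, and on the messages sent and received by $i$ up to time $t$. Define
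\[
q_{i,t}=\frac{\pi^t_{i,t}}{\pi^t_{i,t-1}},\qquad\rho_{i,t}=\frac{\pi^{t+1}_{i,t}}{\pi^t_{i,t}}.
\]
As a function of the message at $(i,t)$, the quantity $q_{i,t}$ is a probability distribution. Define $\mathsf Q$ by drawing $(Z,J)$ and then drawing the messages from these distributions in order of time. If a denominator vanishes, use a fixed message instead. By induction on time, the message at $v$ depends only on $Z_v$, on the indices $J_{v'}$ with $v'\preceq v$, and on fresh randomness.

Under $\mathsf P$, given $(Z,J)$, the transcript has probability $\prod_i\pi^{T+1}_{i,T}=\prod_{i,t}q_{i,t}\rho_{i,t}$. Under $\mathsf Q$ it has probability $\prod_{i,t}q_{i,t}$. Hence, wherever all factors are positive,
\begin{equation}\label{eq:ratio}
\frac{d\mathsf P}{d\mathsf Q}=\prod_{(i,t)\in\N}\rho_{i,t}.
\end{equation}

We now work under $\mathsf Q$. For each agent $i$, test the conditions $q_{i,t}\ge\eta/L$ and $\rho_{i,t}\ge1-\eta$, in this order, for $t=0,\dots,T$. A given test on $q_{i,t}$ is that agent's first failure with probability at most $\eta$, because there are only $L$ messages.

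Suppose that all tests before the one on $\rho_{i,t}$ have passed. Then $\pi:=\pi^t_{i,t}\ge(\eta/2L)^{T+1}$. Condition on $Z_{i,t}$ and on the indices and messages at all events $v\preceq(i,t)$. These determine $A_{i,t}$ and the outcomes of the earlier tests. Let $\nu$ be the law of $Z_{i,t+1}$ given $Z_{i,t}$. By the construction of $\mathsf Q$, the index $J_{i,t+1}$ is still uniform, and $Z_{i,t+1}$ is independent of it with law $\nu$.

In a tree planted to depth $t$, the $N$ children of the true node at depth $t$ have independent labels with law $\nu$. Let $\nu_c$ be the law of the label of child $c$ conditioned on $A_{i,t}$. Relative entropy with respect to a product measure is superadditive, so $\sum_c\mathrm{KL}(\nu_c\|\nu)\le\log(1/\pi)$. By Bayes' rule, $\rho_{i,t}=\frac{d\nu_c}{d\nu}(Z_{i,t+1})$ with $c=J_{i,t+1}$. Pinsker's inequality gives the conditional bound
\[
\E(1-\rho_{i,t})_+=\frac1N\sum_c\mathrm{TV}(\nu_c,\nu)\le\sqrt{\frac{\log(1/\pi)}{2N}}\le\eta^2 .
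\]
By Markov's inequality, this test is the first failure with probability at most $\eta$.

All tests of all agents therefore pass with $\mathsf Q$-probability at least $1-2|\N|\eta$. In that case \eqref{eq:ratio} is at least $1-|\N|\eta$. The bound on total variation follows.
\end{proof}

\begin{lem}[Locally invisible mean]\label{lem:field}
Let $\G$ be vertex-transitive and $r=\tau(\G)-1$. There is a centered Gaussian vector $(\xi_i)_{i\in\mathcal V}$ with $\sum_i\xi_i=0$ and $\E\xi_i^2\le2$, such that $\E(\sum_jc_j\xi_j)^2\ge(\sum_jc_j)^2$ whenever the support of $c$ has diameter at most $r$.
\end{lem}

\begin{proof}
Let $\mathcal I$ be the space of symmetric matrices that are invariant under the automorphisms of $\G$. Each $A\in\mathcal I$ has a constant row sum $s(A)$. Let $\mathcal I_r\subseteq\mathcal I$ consist of the matrices that vanish on pairs at distance greater than $r$. Since $r<\tau$, we have $|s(A)|\le2\|A-s(A)\Pi\|$ on $\mathcal I_r$.

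By the Hahn--Banach theorem, there is a symmetric $B$ of nuclear norm at most $2$ with $\tr B(A-s(A)\Pi)=s(A)$ on $\mathcal I_r$. We may average $B$ over the automorphisms and multiply it on both sides by $I-\Pi$. So assume $B\in\mathcal I$ and $B\one=0$. Then $\tr(B-\Pi)A=0$ for all $A\in\mathcal I_r$. Taking $A$ to be the restriction of $B-\Pi$ to pairs at distance at most $r$ shows that $B_{ij}=1/n$ on these pairs.

Let $\xi$ have covariance $nB_+$, where $B_+$ is the positive part of $B$. This matrix annihilates $\one$, has constant diagonal $\tr B_+\le2$, and dominates $nB$. These facts give the three claims.
\end{proof}

For an offline prior with $Y_{io}=Y_i$ independent of $o$, write $s_i(t)=\E\ip{\E[U\mid\F_{(i,t)}]}{Y_i}$ and $s_i(\infty)=\E\ip{U}{Y_i}$. If the prior is neutral, its value is $-\E_i\max_ts_i(t)$.

\begin{lem}[Windows]\label{lem:window}
Let $\gamma_i\ge0$. Suppose that $\pm e_1$ are allowed comparators and that $\gamma_ie_1\in\Y$. Suppose also that for every window of $\Delta$ consecutive times, truncated at $T$, there is a neutral prior with $s_i(t)\le-\gamma_i$ inside the window and $s_i(t)=0$ at all other $t$, including $\infty$. Then there is a neutral prior with $s_i(t)\le-\frac{\gamma_i}3\min\{1,\frac\Delta{T+1}\}$ for all $i$ and all $t$, including $\infty$.
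\end{lem}

\begin{proof}
Cover $\{0,\dots,T\}$ by $B=\lceil(T+1)/\Delta\rceil$ windows and take their priors. Add one prior with constant signals, $U=\pm e_1$ uniform, and $Y_i=-\gamma_iU$. It is neutral, with $s_i(\infty)=-\gamma_i$ and $s_i(t)=0$ for finite $t$. The uniform mixture of these $B+1$ priors has $s_i(t)\le-\gamma_i/(B+1)$ everywhere.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a) and Its Extension}

\emph{Step 1: weights.} For a prior, let $\beta$ be the first sum in \eqref{eq:value2}, and let $s_{kov}$ be the expectations under the maxima. By mixing, the vectors $(\beta,s)$ with $\beta>-\infty$ form a convex set. The minimax theorem gives probability vectors $(\alpha_{kov})_{v\in C_k\cup\{\infty\}}$ such that
\begin{equation}\label{eq:alpha}
\beta-\sum_{k,o}w_{ko}\sum_v\alpha_{kov}s_{kov}\le V\qquad\text{for every prior.}
\end{equation}

\emph{Step 2: rules.} Let $\Omega$ be the compact set of pairs $(\theta,g)$, where $\theta\in\Theta$ and $g=(g_{kv})_{k,\,v\in C_k}$ has entries in $\Y$. A \emph{strategy} consists of continuous functions $\mathsf a_{kv}(g_{\preceq v})\in\R^p$ and $\mathsf x_o(g_{\preceq o})\in\X$. Its payoff at $(\theta,g)$ is
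\begin{equation}\label{eq:payoff}
\Gamma=\sum_o\ell_o(\mathsf x_o,\theta)-\sum_{k,o}w_{ko}\Big[\alpha_{ko\infty}\ip{u'_k}{y_{ko}}+\sum_{v\in C_k}\alpha_{kov}\big(\ip{\mathsf a_{kv}}{y_{ko}}+\ip{u'_k-\mathsf a_{kv}}{g_{kv}}\big)\Big].
\end{equation}
A probability measure on $\Omega$ is a prior with signals $S_v=g_v$. Against this prior, choose $\mathsf a_{kv}=\E[U'_k\mid\F_v]$. Then $\E\ip{U'_k-\mathsf a_{kv}}{g_{kv}}=0$, because $g_{kv}$ is $\F_v$-measurable. Choose the $\mathsf x_o$ to approach the infima in $\beta$.

These choices are bounded measurable functions of the appropriate part of $g$. They can be approximated almost everywhere by uniformly bounded continuous ones with values in the required convex sets. By \eqref{eq:alpha}, the infimum of $\E\Gamma$ over strategies is therefore at most $V$.

The strategies form a convex set, and $\E\Gamma$ is convex in the strategy. It is also linear and weakly continuous in the measure, and the probability measures on $\Omega$ form a weakly compact set. By the minimax theorem, some strategy has $\Gamma\le V+\delta/2$ at every point of $\Omega$. Use this strategy as the rules.

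\emph{Step 3: the algorithm.} The map $g_v\mapsto\prod_k\partial h_k(\mathsf a_{kv}(\tilde g_{\prec v},g_v))$ acts on a product of copies of $\Y^m$. It has a closed graph and nonempty convex values. By Kakutani's fixed point theorem, Line~3 has a solution. If $g\in\partial h_k(a)$, then for all $y$ and $u'$,
\[
h_k^*(y)+h_k(u')\ge\big[\ip{a}{y}-h_k(a)\big]+\big[h_k(a)+\ip{u'-a}{g}\big]=\ip{a}{y}+\ip{u'-a}{g}.
\]
Also $h_k^*(y)+h_k(u')\ge\ip{u'}{y}$. Average these inequalities with the weights $\alpha_{kov}$ and substitute them in \eqref{eq:rep}.

The resulting bound is the average over blocks of $\Gamma(\theta^l,\tilde g^l)$, with one difference. The terms of the inner sum at event $v$ contain $g_v$ in place of $\tilde g_v$. By uniform continuity, a fine enough net makes the effect of this difference at most $\delta/2$ in every block. Hence $\Reg\le V+\delta$. Each message lists at most $m\sum_k|C_k|$ points of the net. \qed

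\subsection{Proof of Theorem~\ref{thm:main}(b) and Its Extension}

Below, $C$ denotes constants that depend only on the base data. Fix a prior with $\beta>-\infty$, and let $c_{ko}$ be the maximum over $v$ in \eqref{eq:value2}. Put $\kappa=\max_{\theta\in\Theta,k}\|u'_k\|_\Y$, so that $|c_{ko}|\le\kappa$.

\emph{Step 1: the losses.} Let $Z$ consist of $m$ independent copies of $(\theta,(S_v))$. Write $\theta=(U,U',Y)\in\Theta^m$ for its first part. Let $Z_v$ consist of all copies of the signals at events $v'\preceq v$. Build the trees of Lemma~\ref{lem:decoy}, with $N$ chosen in Step~3. Given $J$, the $m$ blocks of the whole construction are independent and identically distributed.

The label of each leaf $\omega$ contains vectors $y^\omega_{ko}\in\Y^m$. Let $\mathcal L_k$ be the set of leaves of $\mathcal T_{i_k}$ that lie below the true node at depth $t_k$. Define
\begin{equation}\label{eq:hard}
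h_k(x)=\max\Big\{\|x\|_\Y-\kappa,\ \max_{o\in\N,\ \omega\in\mathcal L_k}\big(\ip{x}{y^\omega_{ko}}-c_{ko}\big)\Big\}.
\end{equation}
This function satisfies Assumption~\ref{as:loss}. It is determined by $\mathcal T_{i_k}$ and $J_{i_k,1},\dots,J_{i_k,t_k}$. Under Assumption~\ref{as:smooth}, define $f_k$ by \eqref{eq:moreau}. By averaging over the shared randomness, it is enough to bound the expected regret of a deterministic protocol on these random losses.

\emph{Step 2: the decoys do not hurt the comparator.} The true leaf belongs to $\mathcal L_k$, so
\begin{equation}\label{eq:conj}
h_k^*(Y_{ko})\le c_{ko}.
\end{equation}
Condition on $J$. Consider another leaf $\omega\in\mathcal L_k$, whose last node on the true path has depth $t$. Then $v=(i_k,t)\in C_k$. Given $Z_v$, the vector $y^\omega_{ko}$ is independent of $U'_k$ and has the same law as $Y_{ko}$. Hence
\[
\E\ip{U'_k}{y^\omega_{ko}}=\E\big\langle\E[U'_k\mid Z_v],Y_{ko}\big\rangle\le c_{ko}.
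\]
For the true leaf, the same bound holds with $v=\infty$. Each of these inner products is an average of $m$ independent terms in $[-\kappa,\kappa]$. Moreover $\|U'_k\|_\Y\le\kappa$. Hoeffding's maximal inequality gives
\begin{equation}\label{eq:comp}
\E\,h_k(U'_k)\le\kappa\sqrt{\frac{2\log(1+|\N|N^{T+1})}m}.
\end{equation}

\emph{Step 3: the decisions are nearly causal.} We first reduce to decisions in a fixed finite set. Suppose $\X=\R^p$. By \eqref{eq:hard}, $f_k(0)\le\kappa$ and $f_k(x)\ge\frac\mu2\|x\|^2+\|x\|_\Y-C$, where $\mu=0$ under Assumption~\ref{as:loss}. Any decision with $\frac\mu2\|x\|^2+\|x\|_\Y>C+\kappa$ can therefore be replaced by $0$ without increasing the regret.

So, whether or not $\X$ is compact, we may assume that the decisions lie in a fixed set on which $|\ell_o|\le C$ and every block has norm at most $Cm$. Round them to a finite subset, changing each $\ell_o$ by at most $1/m$. A subset with $\exp(Cm\log2m)$ points suffices. Append the rounded decision $\tilde x_o$ to the message at $o$. The number $L$ of possible messages then satisfies $\log L\le b+Cm\log2m$.

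Apply Lemma~\ref{lem:decoy} with $\eta=1/(2m)$ and the least admissible $N$. Then $\log N\le C\log(2mb)$. Under $\mathsf Q$, the decision $\tilde x_o$ is a function of $Z_o$ and independent randomness. Fix a block $l$, and condition on that randomness and on all other blocks of $Z$. Block $l$ of $\tilde x_o$ is then an admissible choice of $X_o$ in \eqref{eq:value2}. Hence $\E_{\mathsf Q}\sum_o\ell_o(\tilde x_o,\theta)\ge\beta$. The total variation bound now gives
\begin{equation}\label{eq:bayes}
\E\sum_o\ell_o(x_o,\theta)\ge\beta-C/m.
\end{equation}

\emph{Step 4: conclusion.} Evaluate \eqref{eq:rep} at the true $\theta$, and use \eqref{eq:conj}, \eqref{eq:comp} and \eqref{eq:bayes}. This yields
\[
\E[\Reg]\ge\beta-\sum_{k,o}w_{ko}c_{ko}-C\sqrt{\log(2mb)/m}.
\]
The constant does not depend on the prior. Taking the supremum over priors completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sdp} and Its Extension}

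A \emph{configuration} consists of vectors $\theta=(u,u',y)$ in some $\R^p$ that satisfy the norm constraints, and subspaces $H_v$ that increase along $\preceq$. In the Lipschitz case $u'_k=u$. Let $P_v$ be the orthogonal projection onto $H_v$, and let $P_\infty=I$. The value of the configuration is
\[
\sum_o\inf_{x\in H_o}\ell_o(x,\theta)-\sum_{k,o}w_{ko}\max_{v\in C_k\cup\{\infty\}}\ip{P_vu'_k}{y_{ko}}.
\]
A feasible point of the semidefinite program is a configuration with the same value. Indeed, its constraints say that $g_{kov}=P_vy_{ko}$ and that $x_o$ minimizes $\ell_o$ over $H_o$, where $x_o=0$ in the Lipschitz case. Conversely, a configuration of finite value gives a feasible point with the same value through these two formulas. So $V_2$ is the supremum of the values of configurations.

\emph{Lower bound.} Take a configuration of finite value in $\R^p$, where $p$ is the number of vectors in the program. Let $O$ be a Haar-distributed orthogonal matrix. Consider the prior $O\theta$ whose signal at $v$ is the restriction of $O$ to $H_v$. The matrix $O(2P_v-I)$ has the same law as $O$ and the same restriction to $H_v$. Therefore $\E[Oz\mid\F_v]=OP_vz$ for every $z$, and the prior has the same value as the configuration.

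Thus $V\ge V_2$ for the base data with $\X=\R^p$ and Euclidean unit balls. On $(\R^p)^m$, the gradients and the comparator of that problem lie in the unit ball of $\|\cdot\|$. Apply Theorem~\ref{thm:main}(b), or its extension, with $m=\lfloor d/p\rfloor$, and let the $h_k$ ignore the remaining coordinates. Dimensions $d<p$ are covered by enlarging $C$.

\emph{Upper bound.} Orthogonal direct sums of configurations, scaled by $\sqrt s$ and $\sqrt{1-s}$, play the role of mixtures. As in Step~1 of part (a), we obtain weights $\alpha$ for which \eqref{eq:alpha} holds over all configurations, with $V_2$ in place of $V$.

Now restrict \eqref{eq:payoff} to rules that are linear combinations of the available $g_{kv}$. Then $\Gamma$ is convex in the coefficients and linear in the Gram matrix of $(\theta,g)$. The Gram matrices allowed by the norm constraints form a compact convex set.

Given such a Gram matrix, let $H_v$ be the span of $g_{\preceq v}$. Choose $\mathsf a_{kv}=P_vu'_k$, so that $\ip{u'_k-\mathsf a_{kv}}{g_{kv}}=0$. Choose $\mathsf x_o\in H_o$ to approach the infimum of $\ell_o$. These are linear rules, so the infimum of $\Gamma$ over coefficients is at most $V_2$.

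By the minimax theorem, one set of coefficients gives $\Gamma\le V_2+\delta/2$ for all Gram matrices, and hence in all dimensions. Step~3 of part (a) now applies. The required mesh of the net does not depend on $d$, so the net can be taken to have $e^{O(d)}$ points. \qed

\subsection{Proof of Theorem~\ref{thm:tau}}

In the upper bounds, norms and inner products of random variables are those of $L^2$. Let $P_{i,t}$ be conditional expectation given $\F_{(i,t)}$, with $P_{i,-1}=0$ and $P_{i,t}=I$ for $t>T$. Let $A$ be a matrix as in the definition of $\tau$, so that $\|A\|=1$. If $A_{ij}\ne0$, then
\begin{equation}\label{eq:nest}
P_{i,t}P_{j,t'}=P_{i,t}\qquad\text{for all }t'\ge t+\tau.
\end{equation}

\emph{Offline upper bound.} Let $\Phi_i=\sum_{t=0}^TP_{i,t}$. This operator acts as the scalar $T+1-t$ on the range of $P_{i,t}-P_{i,t-1}$, for $0\le t\le T+1$. On $n$-tuples of random variables, consider $\Phi=\mathrm{diag}(\Phi_i)$ and $\mathbf A=A\otimes I$.

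By \eqref{eq:nest} and the symmetry of $A$, the operator $\mathbf A$ does not connect eigenspaces of $\Phi$ whose eigenvalues differ by more than $\tau$. Hence $\vartheta\mapsto e^{\mathrm i\vartheta\Phi}\mathbf Ae^{-\mathrm i\vartheta\Phi}$ is a trigonometric polynomial of degree at most $\tau$ whose values have norm one. Bernstein's inequality states that $\sup|q'|\le\tau\sup|q|$ for scalar trigonometric polynomials of that degree. Applying it to each matrix element gives $\|\Phi\mathbf A-\mathbf A\Phi\|\le\tau$.

Apply this commutator to $(U,\dots,U)$, which $\mathbf A$ fixes. The result is $(I-\mathbf A)z$ with $z_i=\Phi_iU$. Since $\|A-\Pi\|\le\frac12$, we get $\E_i\|z_i-\E_jz_j\|^2\le4\tau^2$. Therefore $\E_{ij}\|z_i-z_j\|\le2\sqrt2\,\tau$, and \eqref{eq:disagree} gives the claim.

\emph{Online upper bound.} For a random variable $U$ with $|U|\le1$, put
\[
M_{i,t}=P_{i,t}U,\quad\bar M_t=\E_iM_{i,t},\quad e_t=\E_i\|M_{i,t}\|^2,\quad\bar e_t=\|\bar M_t\|^2,\quad d_t=e_t-\bar e_t .
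\]
By \eqref{eq:nest}, $\E_i\sum_jA_{ij}\ip{M_{i,t}}{M_{j,t+\tau}}=e_t$. The matrix $A-\Pi$ annihilates constants and has norm at most $\frac12$, so
\[
e_t-\ip{\bar M_t}{\bar M_{t+\tau}}\le\tfrac12\sqrt{d_td_{t+\tau}}\le\tfrac14(d_t+d_{t+\tau}).
\]
The left side is at least $d_t-\frac12(\bar e_{t+\tau}-\bar e_t)$. Rearranging gives
\[
d_t\le\Psi_{t+\tau}-\Psi_t,\qquad\text{where }\Psi_t=\tfrac12(e_t+\bar e_t)\in[0,1].
\]
As functions of $U$ on $\{|U|\le1\}$, both $e_t$ and $\Psi_t$ are $2$-Lipschitz for the $L^1$ norm. Let $U_1,\dots,U_T$ be the comparators of a prior, and set $U_t=U_T$ for $t>T$. Since $\sum_t\E|U_{t+1}-U_t|\le D$, telescoping gives
\[
\sum_{t=1}^Td_t(U_t)\le\tau(1+2D),\qquad\sum_{t=1}^T\big[e_t(U_t)-e_{t-1}(U_t)\big]\le1+2D.
\]
In \eqref{eq:value}, take $X_{(j,t-1)}=P_{j,t-1}U_t$, and take $v=(i,t)$ for the loss $f_{i,t}$. The value is then at most
\[
\sum_t\E_{ij}\|P_{j,t-1}U_t-P_{i,t}U_t\|\le\sum_t\Big[\sqrt{e_t(U_t)-e_{t-1}(U_t)}+\sqrt{2d_t(U_t)}\Big].
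\]
The Cauchy--Schwarz inequality gives the claim. The bounds $V_{\mathrm{off}}\le2$ and $V_{\mathrm{on}}\le2T$ are immediate.

\emph{One window.} Now let $\G$ be vertex-transitive, and put $\Delta=\lceil\tau/2\rceil$. Take $\xi$ from Lemma~\ref{lem:field} and an independent standard Gaussian $\zeta$. At the first time of a window of length $\Delta$, agent $i$ receives the signal $\zeta+\xi_i$. At the first time after the window, all agents receive $(\zeta,\xi)$. Let $\hat\zeta_v=\E[\zeta\mid\F_v]$.

At an event $v$ inside the window, the known signals come from a set of agents of diameter at most $2(\Delta-1)\le\tau-1$. Write $\hat\zeta_v=\sum_jc_j(\zeta+\xi_j)$ and $s=\sum_jc_j$. Lemma~\ref{lem:field} gives $\E(\zeta-\hat\zeta_v)^2\ge(1-s)^2+s^2\ge\frac12$. Hence $\E\hat\zeta_v^2\le\frac12$.

If $v$ is an event of agent $i$ in or after the window, or if $v=\infty$, then $\E[(\zeta+\xi_i)\hat\zeta_v]=1$. We use two consequences.
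\begin{itemize}
\item[(i)] For $G=-\xi_i$ and $v$ an event of agent $i$ in the window, $\E[G\hat\zeta_v]=-1+\E\hat\zeta_v^2\le-\frac14$.
\item[(ii)] Let $o$ be an event in the window and $G=-\xi_i-(\zeta-\hat\zeta_o)$. For $v$ an event of agent $i$ in or after the window, or $v=\infty$, we have $\E[G\hat\zeta_v]=-1+\E[\hat\zeta_o\hat\zeta_v]\le-\frac14$.
\end{itemize}
To make $G$ bounded, let $[\cdot]$ denote clipping to $[-K,K]$. Choose the universal constant $K$ so that clipping moves every centered Gaussian of variance at most $2$ by at most $0.03$ in $L^2$. Obtain $G'$ from $G$ by replacing $\xi_i$ with $[\xi_i]-\E_j[\xi_j]$, and $\zeta-\hat\zeta_o$ with $[\zeta-\hat\zeta_o]$. Then $G'$ is centered, $|G'|\le3K$ and $\|G'-G\|\le0.09$.

Set $Y=G'/(3K)$. Its average over $i$ is zero in case (i). In case (ii), that average is centered and independent of $\F_o$. So both choices give neutral priors.

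\emph{Several windows.} Take $B$ disjoint windows with independent data, and let $U=\mathrm{sign}(\zeta_1+\dots+\zeta_B)$. The conditional expectations of $U$ given the individual windows are orthogonal and have equal norms. So $|\E[UQ]|\le\|Q\|/\sqrt B$ for every function $Q$ of one window. If $Q$ is linear in the data $(\zeta,\xi)$ of that window, then $\E[UQ]=\sqrt{2/(\pi B)}\,\E[\zeta Q]$. Apply these facts to $\E[G'-G\mid\F_v]$ and $\E[G\mid\F_v]$. In cases (i) and (ii), we obtain
\begin{equation}\label{eq:gain}
\E\big[\E[U\mid\F_v]\,Y\big]\le\frac{0.09-\frac14\sqrt{2/\pi}}{3K\sqrt B}\le-\frac\gamma{\sqrt B},\qquad\gamma=\frac1{30K}.
\end{equation}

\emph{Offline lower bound.} Use case (i) with $B=1$. Outside the window $s_i(t)=0$, because $U$ is centered and independent of $Y_i$. Lemma~\ref{lem:window} gives $V_{\mathrm{off}}\ge\frac\gamma3\min\{1,\Delta/(T+1)\}$.

\emph{Online lower bound.} Use case (ii) for the loss $f_{i,t}$ and the decision at $o=(j,t-1)$ whenever $t-1$ lies in a window. Set $Y=0$ otherwise. If $T<\Delta$, one truncated window gives $V_{\mathrm{on}}\ge\gamma T$.

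Otherwise let $L=\lfloor T/\Delta\rfloor$, $q=\min\{L,1+\lfloor D/2\rfloor\}$ and $B=\lfloor L/q\rfloor$. Use $q$ consecutive groups of $B$ windows, each group with its own comparator $U$. The path length is at most $2(q-1)\le D$. By \eqref{eq:gain},
\[
V_{\mathrm{on}}\ge\gamma q\Delta\sqrt B\ge\gamma\Delta\sqrt{qL/2}.
\]
This is at least a universal constant times $\min\{T,\sqrt{\tau T(1+D)}\}$. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}

\emph{Upper bound.} We use Burkholder's inequality \cite{burkholder}. For a real martingale $(M_t)_{t=0}^T$, with the convention $M_{-1}=0$, for constants $|c_t|\le1$ and for $s\ge2$, it states that
\[
\Big\|\sum_tc_t(M_t-M_{t-1})\Big\|_{L^s}\le(s-1)\|M_T\|_{L^s}.
\]
If $i$ and $j$ are neighbors, then $M_{i,0},M_{j,1},M_{i,2},\dots$ and $M_{j,0},M_{i,1},M_{j,2},\dots$ are martingales in $[-1,1]^p$. The sum $\sum_t(M_{i,t}-M_{j,t})$ is the difference of their alternating sums. Each alternating sum is a transform with $c_t\in\{0,\pm1\}$. With $s=\log p$,
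\[
\E\Big\|\sum_t(M_{i,t}-M_{j,t})\Big\|_\infty\le2p^{1/s}(s-1)\le2e\log p.
\]
For a general pair, add this bound along a shortest path, or use the trivial bound $2(T+1)$. Then apply \eqref{eq:disagree}.

\emph{Lower bound.} Let $q=\lfloor\log_2(p/n^2)\rfloor$. Since $p\ge n^4$, we have $q\ge2$ and $q-1\asymp\log p$. Give each ordered pair $i\ne j$ its own $2^q$ coordinates, indexed by $\{0,1\}^q$.

For one pair, draw a uniform string $\omega\in\{0,1\}^q$ and a uniform sign $\varepsilon$. Let $Y=\varepsilon e_\omega$ and $U(\omega)=0$. For $\omega'\ne\omega$, let $U(\omega')=\varepsilon(-1)^l$, where $l$ is the length of the common prefix of $\omega$ and $\omega'$. Let $\mathcal H_l$ be generated by $\varepsilon$ and the first $l$ bits of $\omega$, and write
\[
\E\big\langle\E[U\mid\mathcal H_l],Y\big\rangle=(-1)^lr_l .
\]
Compare two conditionally independent continuations of the first $l$ bits. Their next bits differ with probability $\frac12$, so $r_l=(1-r_{l+1})/2$. Since $r_q=0$, we get $r_l\in[\frac14,\frac12]$ for all $l<q$.

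A window consists of phases $a=0,\dots,q-2$, each lasting $\dist(i,j)$ time steps. In phase $a$, agent $i$ is told $\mathcal H_l$ for the odd member $l$ of $\{a,a+1\}$, and agent $j$ for the even member. A signal needs a full phase to travel between the two agents, so on arrival it tells the recipient nothing new. Nothing is revealed before the window, and everything is revealed after it.

Put $Y_i=Y/(2n)$ and $Y_j=-Y/(2n)$, and use zero for the other agents. This prior is neutral. It satisfies the hypothesis of Lemma~\ref{lem:window} with $\Delta=(q-1)\dist(i,j)$, with $\gamma_i=\gamma_j=1/(8n)$, and with $\gamma=0$ for the other agents. Apply that lemma within the coordinates of the pair.

Finally, take independent copies of this construction for all ordered pairs. Each agent belongs to fewer than $2n$ pairs, so its vector has $\ell_1$ norm at most one. The functions $s_i$ add over the pairs. Therefore
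\[
V_{\mathrm{off}}\ge\frac1{12}\,\E_{ij}\min\Big\{1,\frac{(q-1)\dist(i,j)}{T+1}\Big\}.
\]
This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}

Both graphs are Cayley graphs of the multiplicative group $\{\pm1\}^k$, with $k$ large.

(a) Join points at Hamming distance at most $h=\lceil\sqrt k\rceil$. The lazy random walk on the hypercube has spectral gap $1/k$. By \eqref{eq:taubound}, the hypercube has averaging radius at most $h$, so $\tau(\G_1)=1$. The diameter of $\G_1$ is $\lceil k/h\rceil$. For any admissible $W$, the Rayleigh quotients of the $k$ coordinate functions have average at least $1-2h/k$. Hence $1-\sigma_2(W)\le2h/k$. Now take $k$ large.

(b) \emph{A polynomial.} We first find $\rho\in(0,1)$ and a polynomial $F(z)=1-\sum_{l=1}^Lc_lz^{e_l}$, with $L=7r(r+1)$ and all $e_l\ge1$. We require that $\sum_l|c_l|\le\frac32$ and that $F$ vanishes to order $7r$ at each of $1,\rho,\dots,\rho^r$.

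Written with divided differences, the vanishing conditions form a linear system in $c$ that depends continuously on $\rho$. At $\rho=1$ the system asks for a zero of order $L$ at $z=1$. Its unique solution is $c_l=\prod_{j\ne l}e_j/(e_j-e_l)$. For $e_l=E^l$ and $E\to\infty$, this solution tends to $(1,0,\dots,0)$. So it suffices to fix a large integer $E$ and then take $\rho$ close to $1$.

\emph{The graph.} Draw $k^2$ generators whose coordinates are independent signs with mean $\rho$. Let $z(x)=\frac1k\sum_lx_l$. By Hoeffding's inequality and a union bound, the following hold with probability tending to one as $k\to\infty$.
\begin{itemize}
\item[-] For every character $\chi$, of degree $|\chi|$, its average over the generators is within $k^{-1/3}$ of $\rho^{|\chi|}$.
\item[-] Every product $x$ of $j\le r$ distinct generators has $|z(x)-\rho^j|\le k^{-1/3}$.
\end{itemize}
Let $\G_2$ be a Cayley graph with both properties. By the first, its normalized adjacency matrix is within $k^{-1/3}$ of the noise operator with correlation $\rho$. In particular, $\G_2$ is connected. By reverse hypercontractivity \cite{mossel}, a $\rho$-correlated pair of uniform points falls into two given sets of density at least $\epsilon$ with probability at least $\epsilon^{2/(1-\rho)}$. For large $k$, any two such sets are therefore joined by an edge.

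\emph{The averaging radius.} Suppose $\tau(\G_2)\le r$. After averaging over translations, the matrix $A$ is convolution with a function $a$. This function satisfies $|a|\le1$ and $\sum_xa(x)=1$, and $|\sum_xa(x)\chi(x)|\le\frac12$ for every nontrivial character $\chi$. It is supported on the $O(k^{2r})$ products of at most $r$ distinct generators.

On that support, $|F(z(x))|=O(k^{-7r/3})$. Hence $\sum_xa(x)F(z(x))\to0$ as $k\to\infty$. On the other hand, each $z(x)^{e_l}$ is a convex combination of characters in which the trivial character has weight $o(1)$. Therefore
\[
\sum_xa(x)F(z(x))\ge1-\tfrac32\cdot\tfrac12-o(1)=\tfrac14-o(1).
\]
This is a contradiction for large $k$. \qed

\end{document}
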